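\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\tto{\rightrightarrows}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\ou{\bar{u}}
\def\ph{\varphi}
\def\epsilon{\varepsilon}
\def\h{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cco}{\overline{co}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
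\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Set-Valued Mappings That Preserve Near Convexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} Under relative interior conditions, a nearly convex set-valued mapping carries nearly convex sets to nearly convex sets, both directly and inversely. In this paper, we ask which other set-valued mappings do so. We give a complete answer for mappings with domain $\R^n$ that have three bounded values whose closed convex hulls are not met by one line. Such a mapping preserves near convexity if and only if its value at every point $x$ is nearly equal to $\{\lambda Ax+b\mid(\lambda,b)\in K\}$, where $A$ is a matrix and $K$ is a compact convex set on which $\lambda>0$. Thus the values form a shadow system in the sense of Shephard. No continuity, closedness, injectivity, or surjectivity is assumed. We also obtain a Helly-type theorem for lines meeting the values and a set-valued form of the fundamental theorem of affine geometry.\\[1ex]
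{\bf Key words.} Nearly convex set, nearly convex set-valued mapping, convexity preserving mapping, shadow system, line transversal, normal cone.\\[1ex]
{\bf AMS subject classifications.} 49J53, 52A20, 52A35, 26B25}

\section{Introduction}

Much of convex analysis rests on knowing which operations keep a set convex. The same is true for {\em nearly convex sets}, which differ from convex sets only on their relative boundaries. These sets go back to the work of Minty and Rockafellar on monotone operators~\cite{Minty,R1970}, and their calculus was developed in~\cite{bmw,mmw}. Nam, Thieu, and Yen~\cite{nty} called a set-valued mapping nearly convex when its graph is nearly convex. They proved in \cite[Corollary~4.8]{nty} that direct and inverse images of nearly convex sets under such a mapping are nearly convex, subject to relative interior conditions. Refinements, infinite-dimensional versions, and applications of this theory are given in~\cite{hny,lmn,ty}.

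For single-valued mappings, the converse problem has a long history. By a form of the fundamental theorem of affine geometry, a bijection of $\R^n$, $n\geq 2$, that sends convex sets to convex sets is affine; see \cite{Walsh,MK} and, for related results, \cite{AS}. P\'ales~\cite{Pales} removed bijectivity. He considered mappings $f$ on a convex subset of a linear space that send each open segment $(x,x')$ into $(f(x),f(x'))$ and whose range does not lie in a line. Such an $f$ is a ratio of affine mappings, and it is affine if it is defined on the whole space. For set-valued mappings, Deutsch and Singer~\cite{DS} showed that an everywhere defined mapping with one singleton value is single-valued and affine, but they assumed the graph to be convex. Convexity of inverse images of half-spaces has been studied, relative to an ordering cone, among the notions of quasiconvexity for set-valued mappings~\cite{Kuroiwa}. It is known to imply convexity for certain conditional risk measures~\cite{abm}. As far as we know, the problem of determining the set-valued mappings that preserve convexity or near convexity has not been considered.

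In this paper, we ask whether the conclusion of \cite[Corollary~4.8]{nty} characterizes nearly convex mappings and, if not, what it does characterize. The mapping $F(x)=[x,2x]$ shows that it does not. More generally, near convexity is preserved by every mapping of the form
\begin{equation}\label{shadow}
S_{A,K}(x)=\big\{\lambda Ax+b\;\big|\;(\lambda,b)\in K\big\},\ \; x\in\R^n,
\end{equation}
where $A\in\R^{p\times n}$ and $K\subset(0,\infty)\times\R^p$ is nonempty, compact, and convex. The set $S_{A,K}(x)$ is the projection of $K$ to $\R^p$ along the direction $(1,-Ax)$. Families of such projections are the {\em shadow systems} of Rogers and Shephard~\cite{RS,Shephard}; see also~\cite{Gardner}. We therefore call \eqref{shadow} a {\em shadow mapping}.

Our main result, Theorem~\ref{main}, says that there are no further examples, up to the relative boundaries of the values, among the mappings that have domain $\R^n$ and three bounded values whose closed convex hulls are not met by one line. Only inverse images of half-spaces are needed to identify the closed convex hulls of the values. The boundedness of all other values and their Lipschitz dependence on $x$ are part of the conclusion. If all values are bounded and no such triple exists, then a single line meets all their closed convex hulls (Theorem~\ref{degenerate}). For direct images, we prove that a closed-graph mapping into $\R^p$, $p\geq 2$, whose values and inverse values are nonempty and bounded sends convex sets to nearly convex sets if and only if it is a shadow mapping with $A$ invertible (Theorem~\ref{direct}).

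The rest of the paper is arranged as follows. Section~2 contains the definitions. In Section~3, we verify the properties of shadow mappings. Section~4 analyzes inverse images of half-spaces and is the core of the paper. The characterizations are derived in Section~5, together with examples that show their limits. Section~6 deals with linear perturbations and normal cones.

Our notation follows~\cite{nty,r}. We write $\overline{D}$, $\inte D$, $\ri D$, $\co D$, and $\cco D$ for the closure, interior, relative interior, convex hull, and closed convex hull of a set $D$. The closed ball with center $z$ and radius $\rho$ is $\B(z;\rho)$.

\section{Preliminaries}

This section collects the facts on nearly convex sets that we need and defines the properties of mappings to be studied.

A set $\Omega\subset\R^n$ is {\em nearly convex} if $C\subset\Omega\subset\overline{C}$ for some convex set $C$, possibly empty. Then $\ri\Omega=\ri C$ and $\overline{\Omega}=\overline{C}$; see \cite[Proposition~2.1]{nty}. Hence $\overline{\Omega}$ is convex and
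\begin{equation}\label{intcl}
\inte\overline{\Omega}\subset\Omega.
\end{equation}
It follows by separation that for every $\ox\notin\Omega$ there exists $w\neq0$ with
\begin{equation}\label{support}
\la w,x-\ox\ra\geq0\ \mbox{ for all }x\in\Omega.
\end{equation}
Two sets are {\em nearly equal}, written $\Omega_1\approx\Omega_2$, if they have the same closure and the same relative interior. For a closed convex set $C$, the relation $\Omega\approx C$ means that $\ri C\subset\Omega\subset C$.

For $F\colon\R^n\tto\R^p$, we denote the domain, range, and graph by $\dom F$, $\rge F$, and $\gph F$. We put $F(\Omega)=\bigcup_{x\in\Omega}F(x)$ and $F^{-1}(\Theta)=\{x\mid F(x)\cap\Theta\neq\emptyset\}$.

\begin{Definition}{\rm Let $F\colon\R^n\tto\R^p$ be a set-valued mapping.
\begin{enumerate}
\item $F$ {\em preserves near convexity} if $F(\Omega)$ is nearly convex for every nearly convex set $\Omega$ with $\ri\Omega\cap\ri(\dom F)\neq\emptyset$, and $F^{-1}(\Theta)$ is nearly convex for every nearly convex set $\Theta$ with $\ri\Theta\cap\ri(\rge F)\neq\emptyset$.
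\item $F$ has the {\em half-space property} if $\dom F=\R^n$ and $F^{-1}(\Theta)$ is nearly convex for every open half-space $\Theta\subset\R^p$.
\item $F$ is {\em nondegenerate} if there are $x_1,x_2,x_3\in\dom F$ such that the sets $F(x_i)$ are bounded and no line meets all three sets $\cco F(x_i)$. Otherwise $F$ is {\em degenerate}.
\end{enumerate}}
\end{Definition}

In these terms, \cite[Corollary~4.8]{nty} states that nearly convex mappings preserve near convexity. A single-valued mapping is nondegenerate exactly when its range does not lie in a line.

\begin{Proposition}\label{easy} If $F$ preserves near convexity and $\dom F=\R^n$, then $F$ has nearly convex values and the half-space property.
\end{Proposition}
{\bf Proof.} Taking $\Omega=\{x\}$ and $\Omega=\R^n$ shows that $F(x)$ and $\rge F$ are nearly convex. So an open half-space either meets $\ri(\rge F)$ or has empty inverse image. $\h$

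\medskip
Given $F$ with $\dom F=\R^n$, define for $x\in\R^n$, $v\in\R^p$, and $s\in\R$
\begin{equation*}
h(x,v)=\sup_{y\in F(x)}\la v,y\ra,\quad g(x,v)=\inf_{y\in F(x)}\la v,y\ra,\quad L(v,s)=\big\{x\in\R^n\;\big|\;h(x,v)>s\big\}.
\end{equation*}
Then $h>-\infty$ and $g(x,v)=-h(x,-v)\leq h(x,v)$. The half-space property says that all the sets $L(v,s)$ are nearly convex. The function $h(x,\cdot)$ is positively homogeneous and lower semicontinuous, and it is finite and continuous when $F(x)$ is bounded. We have
\begin{equation}\label{ineq}
\begin{aligned}
&h(x,v)+g(x,w)\leq h(x,v+w)\leq h(x,v)+h(x,w),\\
&g(x,v)+g(x,w)\leq g(x,v+w)\leq g(x,v)+h(x,w),
\end{aligned}
\end{equation}
where each inequality holds whenever it does not involve $\infty-\infty$.

\section{Shadow Mappings}

In this section, we show that shadow mappings preserve near convexity, even after the relative boundaries of their values are changed. We fix a shadow mapping $S=S_{A,K}$ and a mapping $F\colon\R^n\tto\R^p$ such that
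\begin{equation}\label{neareq}
F(x)\approx S_{A,K}(x)\ \mbox{ for all }x\in\R^n.
\end{equation}
Since $S(x)$ is a linear image of $K$, it is compact and convex, and \cite[Theorem~6.6]{r} gives
\begin{equation}\label{riS}
\ri S(x)=\big\{\lambda Ax+b\;\big|\;(\lambda,b)\in\ri K\big\}.
\end{equation}

The next proof uses the familiar computation behind the convexity of perspective images and of $M$-sums; cf.~\cite{ghw}.

\begin{Proposition}\label{suff} Direct and inverse images of convex sets under $S$ are convex. Every mapping $F$ satisfying \eqref{neareq} preserves near convexity.
\end{Proposition}
{\bf Proof.} Let $y_i=\lambda_iAx_i+b_i$ with $(\lambda_i,b_i)\in K$ for $i=0,1$. For $\theta\in[0,1]$, put $(\lambda_\theta,b_\theta)=(1-\theta)(\lambda_0,b_0)+\theta(\lambda_1,b_1)$. Then
\begin{equation}\label{identity}
(1-\theta)y_0+\theta y_1=\lambda_\theta A\big((1-t)x_0+tx_1\big)+b_\theta,\ \mbox{ where }t=\theta\lambda_1/\lambda_\theta.
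\end{equation}
Since $\theta\mapsto t$ is an increasing bijection of $[0,1]$, the first assertion follows.

Let $\Omega$ be nearly convex. By \eqref{identity}, the set $\{\lambda Ax+b\mid x\in\ri\Omega,\ (\lambda,b)\in\ri K\}$ is convex. It is contained in $F(\Omega)$ by \eqref{riS}, and its closure contains $F(\Omega)$. So $F(\Omega)$ is nearly convex.

Now let $\Theta$ be nearly convex with $\ri\Theta\cap\ri(\rge F)\neq\emptyset$. The set $\rge F$ lies between $A(\R^n)+\ri S(0)$ and $A(\R^n)+S(0)$, so its relative interior is the former set. Therefore,
\begin{equation}\label{setC}
C=\big\{x\in\R^n\;\big|\;\lambda Ax+b\in\ri\Theta\mbox{ for some }(\lambda,b)\in\ri K\big\}
\end{equation}
is a nonempty subset of $F^{-1}(\Theta)$. If $x_0\in C$ and $x_1\in F^{-1}(\Theta)$, then \eqref{identity} and the line segment principle \cite[Theorem~6.1]{r}, applied to $K$ and $\overline{\Theta}$, yield $[x_0,x_1)\subset C$. Hence $C$ is convex and $C\subset F^{-1}(\Theta)\subset\overline{C}$. $\h$

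\medskip
We next determine when these mappings are nearly convex and when they are nondegenerate.

\begin{Proposition}\label{which} Let $F$ satisfy \eqref{neareq}.
\begin{enumerate}
\item If $A\neq0$, then $F$ is nearly convex if and only if $\lambda$ is constant on $K$.
\item $F$ is nondegenerate if and only if $\rank A\geq2$.
\end{enumerate}
\end{Proposition}
{\bf Proof.} (a) If $\lambda=\lambda_0$ on $K$, then $\gph F$ lies between the convex set $\{(x,y)\mid y-\lambda_0Ax\in\ri S(0)\}$ and its closure. For the converse, write
\begin{equation}\label{psi}
h(x,v)=\psi_v(\la A^Tv,x\ra),\ \mbox{ where }\psi_v(t)=\max_{(\lambda,b)\in K}\big(\lambda t+\la v,b\ra\big).
\end{equation}
The function $\psi_v$ is convex, and its slopes at $-\infty$ and $\infty$ are the least and greatest values of $\lambda$ on $K$. So $\psi_v$ is concave only if $\lambda$ is constant on $K$. If $F$ is nearly convex, then $\gph S=\overline{\gph F}$ is convex. Then $h(\cdot,v)$ is concave, and so is $\psi_v$ when $A^Tv\neq0$.

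(b) If $\rank A\leq1$, then for fixed $(\lambda,b)\in K$ the points $\lambda Ax+b$ lie on a line, which meets every $S(x)$. If $\rank A\geq2$, choose $x_1,x_2$ with $Ax_1,Ax_2$ linearly independent, and let $x_3=-x_1-x_2$. Suppose that for every $k\in\N$ some line meets the three sets $S(kx_i)$. Dividing by $k$ and passing to a subsequence gives three collinear points $\lambda_iAx_i$ with $\lambda_i>0$. Their convex hull contains the origin, so $Ax_1$ and $Ax_2$ are parallel, a contradiction. $\h$

\begin{Example}{\rm Let $A$ be the identity of $\R^n$ and $K=[1,2]\times\{0\}$. Then $S(x)=[x,2x]$ preserves near convexity but is not a nearly convex mapping.}
\end{Example}

\section{Inverse Images of Half-Spaces}

Throughout this section, $F\colon\R^n\tto\R^p$ has the half-space property. Our plan is to attach a unit vector $u(v)\in\R^n$ to every vector $v$ that strictly separates two values of $F$. We then rescale $u$ to a linear mapping, which will be $A^T$, and recover $K$ from the function $h$.

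Define
\begin{equation*}
\alpha(v)=\inf_{x\in\R^n}h(x,v),\quad\beta(v)=\sup_{x\in\R^n}g(x,v)=-\alpha(-v),\quad V=\big\{v\in\R^p\;\big|\;\alpha(v)<\beta(v)\big\}.
\end{equation*}
Let $V_0\subset V$ be the set of all $v$ such that $h(x,v)<g(x',v)$ for some $x,x'$ with $F(x)$ and $F(x')$ bounded. Both sets are invariant under multiplication by nonzero scalars, $0\notin V$, and $V_0$ is open.

The first lemma comes from the fact that two proper convex sets covering $\R^n$ are half-spaces, up to their boundaries.

\begin{Lemma}\label{half} For every $v\in V$ there is a unique unit vector $u(v)\in\R^n$ such that for each $s\in(\alpha(v),\beta(v))$ one can find $t\in\R$ with
\begin{equation}\label{sandwich}
\big\{x\;\big|\;\la u(v),x\ra>t\big\}\subset L(v,s)\subset\big\{x\;\big|\;\la u(v),x\ra\geq t\big\}.
\end{equation}
We have $u(cv)=u(v)$ for $c>0$ and $u(-v)=-u(v)$. In addition:
\begin{enumerate}
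\item $h(x,v)\to\alpha(v)$ as $\la u(v),x\ra\to-\infty$, and $g(x,v)\to\beta(v)$ as $\la u(v),x\ra\to\infty$.
\item If $\alpha(v)=-\infty$, $\beta(v)=\infty$, and $\la u(v),x\ra<\la u(v),x'\ra$, then $h(x,v)\leq h(x',v)$ and $g(x,v)\leq g(x',v)$.
\item The mapping $u$ is continuous on $V_0$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} Let $\alpha(v)<s<s'<\beta(v)$. The nearly convex sets $L=L(v,s)$ and $L'=L(-v,-s')=\{x\mid g(x,v)<s'\}$ cover $\R^n$, and neither is $\R^n$. By \eqref{support}, each lies in a closed half-space. These two half-spaces cover $\R^n$, so their normals are opposite. Thus there are a unit vector $u$ and numbers $t_1,t_2$ with
\begin{equation*}
\{x\mid\la u,x\ra>t_2\}\subset L\subset\{x\mid\la u,x\ra\geq t_1\},\quad\{x\mid\la u,x\ra<t_1\}\subset L'\subset\{x\mid\la u,x\ra\leq t_2\}.
\end{equation*}
Hence the convex sets $\overline{L}$ and $\overline{L'}$ are half-spaces with inner normals $u$ and $-u$, and \eqref{intcl} gives \eqref{sandwich}. The sets $L(v,s)$ are nested, so $u$ does not depend on $s$. This also proves the formulas for $u(cv)$ and $u(-v)$.

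Assertions (a) and (b) for $h$ follow from \eqref{sandwich}, by letting $s\downarrow\alpha(v)$ in (a) and using all $s\in\R$ in (b). Replacing $v$ by $-v$ gives them for $g$.

To prove (c), let $v_k\to v$ in $V_0$, and assume after passing to a subsequence that $u(v_k)\to u'$. Choose $x_0,x_0'$ with bounded values and $s$ with $h(x_0,v)<s<g(x_0',v)$. These inequalities also hold for $v_k$ when $k$ is large. Fix $x\in L(v,s)$. By lower semicontinuity, $x\in L(v_k,s)$ for large $k$, while $x_0\notin L(v_k,s)$. So $\la u(v_k),x-x_0\ra\geq0$ by \eqref{sandwich}. It follows that $\la u',\cdot\ra$ is bounded below on $L(v,s)$, which forces $u'=u(v)$. $\h$

\medskip
We call $v_1,v_2\in V$ a {\em crossing pair} if $u(v_1)$ and $u(v_2)$ are linearly independent. In that case $v_1,v_2$ are linearly independent, and any nonzero multiples of them form a crossing pair as well. We abbreviate $u(v_i)$ to $u_i$.

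\begin{Lemma}\label{cone} Let $v_1,v_2\in V$ be a crossing pair, and let $v=r_1v_1+r_2v_2$ with $r_1,r_2>0$. Then
\begin{equation}\label{gap}
\alpha(v)\leq r_1\alpha(v_1)+r_2\alpha(v_2)<r_1\beta(v_1)+r_2\beta(v_2)\leq\beta(v).
\end{equation}
In particular, $v\in V$. Moreover, $u(v)=c_1u_1+c_2u_2$ with $c_1,c_2\geq0$.
\end{Lemma}
{\bf Proof.} Take any $d$ with $\la u_1,d\ra>0$ and $\la u_2,d\ra>0$. By \eqref{ineq} and Lemma~\ref{half}(a),
\begin{equation*}
\limsup_{k\to\infty}h(-kd,v)\leq r_1\alpha(v_1)+r_2\alpha(v_2)<r_1\beta(v_1)+r_2\beta(v_2)\leq\liminf_{k\to\infty}g(kd,v),
\end{equation*}
which yields \eqref{gap}. If $\la u(v),d\ra<0$, then $g(kd,v)\leq h(kd,v)\to\alpha(v)$, contrary to these inequalities. So $\la u(v),d\ra\geq0$ for all such $d$, and the Farkas lemma completes the proof. $\h$

\medskip
The next lemma shows that the values of $F$ escape to infinity in every direction spanned by a crossing pair in $V_0$.

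\begin{Lemma}\label{escape} Let $v_1,v_2\in V_0$ be a crossing pair with linear span $W$. Then $\alpha(v)=-\infty$ and $\beta(v)=\infty$ for all $v\in W\setminus\{0\}$. Moreover,
\begin{equation}\label{strict}
u(v_1+v_2)=c_1u_1+c_2u_2\ \mbox{ with }c_1,c_2>0.
\end{equation}
\end{Lemma}
{\bf Proof.} Put $W^*=W\setminus\{0\}$, and let $E$ be the plane spanned by $u_1,u_2$. Lemma~\ref{cone}, applied to $\pm v_1,\pm v_2$, shows that $W^*\subset V$ and $u(W^*)\subset E$. Furthermore, for every $v\in W^*$ there are real numbers $\gamma,\gamma'$ such that
\begin{equation}\label{localgap}
\alpha(w)\leq\gamma<\gamma'\leq\beta(w)\ \mbox{ for all }w\in W\mbox{ near }v.
\end{equation}
Indeed, this follows from the definition of $V_0$ if $v$ is a multiple of $v_1$ or $v_2$, and from \eqref{gap} otherwise.

For the first assertion, it suffices by symmetry and \eqref{gap} to prove that $\beta(v_1)=\infty$. For a unit vector $d\in E$, let $N_d=\{v\in W^*\mid\la u(v),d\ra=0\}$. Nonparallel vectors $d$ give disjoint sets $N_d$, so $N_d$ has interior points in $W$ for only countably many $d$. Fix $d$ such that $\la u_1,d\ra>0$ and $N_d$ has no interior points in $W$, and put
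\begin{equation*}
U=\big\{v\in W^*\;\big|\;\la u(v),d\ra>0\big\}.
\end{equation*}
Then $U\cup(-U)$ is dense in $W^*$. By Lemma~\ref{half}(c), we have $v_1\pm\epsilon v_2\in U$ for some $\epsilon>0$.

Suppose on the contrary that $\beta(v_1)<\infty$, and choose $y_k\in F(kd)$ with $\la v_1,y_k\ra<\beta(v_1)+1$. Lemma~\ref{half}(a) gives
\begin{equation*}
\liminf_{k\to\infty}\la v,y_k\ra\geq\beta(v)>-\infty\ \mbox{ for all }v\in U.
\end{equation*}
So the two sequences $\la v_1\pm\epsilon v_2,y_k\ra$ are bounded below, and their sum is bounded above. Hence the orthogonal projections of $y_k$ to $W$ are bounded and have a cluster point $\oy$. We obtain $\la v,\oy\ra\geq\beta(v)$ on $U$, and thus $\la v,\oy\ra\leq\alpha(v)$ on $-U$. Since $W^*$ is connected, some $v\in W^*$ lies in the closures of both $U$ and $-U$. For this $v$, \eqref{localgap} yields $\gamma'\leq\la v,\oy\ra\leq\gamma$, a contradiction.

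To prove \eqref{strict}, suppose for instance that $c_2=0$ in Lemma~\ref{cone}, so that $u(v_1+v_2)=u_1$. Take $e$ with $\la u_1,e\ra=0<\la u_2,e\ra$. By Lemma~\ref{half}(a), there is $x$ such that $h(x+ke,v_1+v_2)\leq0$ for all $k$, and $g(x+ke,v_2)\to\infty$. For large $k$, \eqref{ineq} and Lemma~\ref{half}(b) then give
\begin{equation*}
0\geq h(x+ke,v_1)+g(x+ke,v_2)\geq h(x-u_1,v_1)+g(x+ke,v_2)\to\infty,
\end{equation*}
which is impossible. $\h$

\medskip
Note that if $V_0$ contains a crossing pair, then every $v\in V_0$ belongs to a crossing pair in $V_0$. We can now pass from a few bounded values to all of them.

\begin{Lemma}\label{bounded} Suppose that $V_0$ contains a crossing pair. Then all values of $F$ are bounded, and so $V=V_0$. For every $v\in V$ there is a nondecreasing function $\tau_v\colon\R\to\R$ with
\begin{equation}\label{ridge}
h(x,v)=\tau_v(\la u(v),x\ra)\ \mbox{ for all }x\in\R^n.
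\end{equation}
\end{Lemma}
{\bf Proof.} If $v,w\in V_0$ is a crossing pair and $\epsilon>0$, then Lemma~\ref{escape} shows that Lemma~\ref{half}(b) applies to $v$ and to $v\pm\epsilon w$. It also shows that $u(v\pm\epsilon w)$ is a combination of $u(v)$ and $\pm u(w)$ with positive coefficients. We use these facts in each step.\\[1ex]
{\bf Step 1.} {\em For $v\in V_0$, the functions $h(\cdot,v)$ and $g(\cdot,v)$ are finite on a nonempty open slab with normal $u(v)$.} Choose $x,x'$ with bounded values and $h(x,v)<g(x',v)$. We claim that $\la u(v),x\ra<\la u(v),x'\ra$. Suppose not. Take $w\in V_0$ crossing $v$ and a point $x''$ with
\begin{equation*}
\la u(v),x''\ra=\la u(v),x\ra,\quad\la u(w),x''\ra>\max\{\la u(w),x\ra,\la u(w),x'\ra\}.
\end{equation*}
Then $\la u(v+\epsilon w),x''-x'\ra>0>\la u(v-\epsilon w),x''-x\ra$. For a fixed $y\in F(x'')$, it follows that
\begin{equation*}
g(x',v+\epsilon w)\leq\la v+\epsilon w,y\ra\ \mbox{ and }\ \la v-\epsilon w,y\ra\leq h(x,v-\epsilon w).
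\end{equation*}
Letting $\epsilon\downarrow0$ gives $g(x',v)\leq h(x,v)$, a contradiction. On the open slab between $x$ and $x'$ we now have $g(x,v)\leq g(\cdot,v)\leq h(\cdot,v)\leq h(x',v)$.\\[1ex]
{\bf Step 2.} {\em All values are bounded.} Let $v_1\in V_0$, choose $v_2\in V_0$ crossing $v_1$, and put $v_3=v_1+v_2$. The slabs for $v_1$ and $v_2$ have a common point $\ox$. With $c_1,c_2$ from \eqref{strict}, define $\ell_i(x)=c_i\la u_i,x-\ox\ra$ for $i=1,2$ and $\ell_3=\ell_1+\ell_2=\la u_3,\cdot-\ox\ra$. Let
\begin{equation*}
t_i=\sup\big\{\ell_i(x)\;\big|\;h(x,v_i)<\infty\big\},\ \; i=1,2,3.
\end{equation*}
Then $h(x,v_i)<\infty$ whenever $\ell_i(x)<t_i$, and $t_1,t_2>0$ by Step~1. Since $(\ell_1,\ell_2)$ maps $\R^n$ onto $\R^2$, the inequality $h(x,v_3)\leq h(x,v_1)+h(x,v_2)$ gives $t_3\geq t_1+t_2$. If $\ell_2(x)=0$, then $g(x,v_2)$ is finite and $h(x,v_1)\leq h(x,v_3)-g(x,v_2)$, so $t_1\geq t_3$. Thus $t_1\geq t_1+t_2$, which forces $t_1=\infty$. We have shown that $h(x,v)<\infty$ for all $x\in\R^n$ and $v\in V_0$. Since $V_0=-V_0$ contains a basis of $\R^p$, every $F(x)$ is bounded.\\[1ex]
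{\bf Step 3.} {\em Formula \eqref{ridge} holds.} Let $\la u(v),x'-x\ra=0$, and take $w\in V$ crossing $v$. If $\la u(w),x'-x\ra>0$, then
\begin{equation*}
h(x,v+\epsilon w)\leq h(x',v+\epsilon w)\ \mbox{ and }\ h(x',v-\epsilon w)\leq h(x,v-\epsilon w).
\end{equation*}
Letting $\epsilon\downarrow0$ gives $h(x,v)=h(x',v)$. The case $\la u(w),x'-x\ra<0$ is symmetric. If $\la u(w),x'-x\ra=0$, we compare both points with $x+e$, where $\la u(v),e\ra=0<\la u(w),e\ra$. So $\tau_v$ is well defined, and it is nondecreasing by Lemma~\ref{half}(b). $\h$

\medskip
The growth rate of $\tau_v$, which we control by a subadditivity argument of Fekete type, is the factor that makes $u$ linear.

\begin{Lemma}\label{linear} Suppose that $V_0$ contains a crossing pair. Then there is a linear mapping $a\colon\R^p\to\R^n$ of rank at least two such that $V=\{v\mid a(v)\neq0\}$ and $a(v)$ is a positive multiple of $u(v)$ for every $v\in V$.
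\end{Lemma}
{\bf Proof.} For $v\in V$, put $\kappa(v)=\limsup_{t\to\infty}\tau_v(t)/t$.\\[1ex]
{\bf Step 1.} {\em Crossing pairs.} Let $v_1,v_2\in V$ be a crossing pair and $v_3=v_1+v_2$. Take $c_1,c_2$ from \eqref{strict} and $c_3=1$. By \eqref{ridge} for $\pm v_i$, we can write
\begin{equation*}
h(x,v_i)=H_i(c_i\la u_i,x\ra),\quad g(x,v_i)=G_i(c_i\la u_i,x\ra),\ \; i=1,2,3,
\end{equation*}
with nondecreasing real functions $G_i\leq H_i$, and $G_i(t)\to\infty$ as $t\to\infty$. By \eqref{ineq}, for all $s,t\in\R$,
\begin{align*}
&\max\{H_1(s)+G_2(t),\,G_1(s)+H_2(t)\}\leq H_3(s+t)\leq H_1(s)+H_2(t),\\
&G_1(s)+G_2(t)\leq G_3(s+t)\leq\min\{H_1(s)+G_2(t),\,G_1(s)+H_2(t)\}.
\end{align*}
Setting $t=0$ or $s=0$ shows that all the differences $H_i-H_j$ and $G_i-G_j$ are bounded. Hence there is $\gamma\geq0$ such that
\begin{equation*}
H_1(s+t)\leq H_1(s)+H_1(t)+\gamma,\quad G_1(s+t)\geq G_1(s)+G_1(t)-\gamma.
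\end{equation*}
Choose $t_0>0$ with $G_1(t_0)>\gamma$. For every positive integer $k$ we get
\begin{equation*}
k\big(G_1(t_0)-\gamma\big)\leq G_1(kt_0)\leq H_1(kt_0)\leq k\big(H_1(t_0)+\gamma\big).
\end{equation*}
By monotonicity, $\rho=\limsup_{t\to\infty}H_1(t)/t$ lies in $(0,\infty)$. The functions $H_2$ and $H_3$ give the same number $\rho$, so $\kappa(v_i)=c_i\rho$ for $i=1,2,3$. In particular, $0<\kappa<\infty$ on $V$.

Define $a(v)=\kappa(v)u(v)$ for $v\in V$ and $a(v)=0$ for $v\notin V$. Multiplying \eqref{strict} by $\rho$ gives
\begin{equation}\label{addcross}
a(v_1+v_2)=a(v_1)+a(v_2)\ \mbox{ for every crossing pair }v_1,v_2.
\end{equation}
The mapping $a$ is positively homogeneous because $\tau_{cv}=c\tau_v$ for $c>0$. The pair $v_3,-v_1$ is crossing by \eqref{strict}, so $a(v_2)=a(v_1)+a(v_2)+a(-v_1)$, and $a$ is odd. Thus $a$ is homogeneous, and it is linear and injective on the span of any crossing pair.\\[1ex]
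{\bf Step 2.} {\em If $v\in V$ and $w\notin V$, then $a(v+w)=a(v)$.} First observe that if $z$ and $z+w$ both lie in $V$, then $a(z+w)$ is parallel to $a(z)$. Otherwise $z+w,-z$ would be a crossing pair, and Lemma~\ref{cone} would give $w\in V$.

Choose $z\in V$ crossing $v$. Since $V$ is an open cone, we can replace $z$ by a large multiple so that $z+w\in V$. By the observation and the equality $a(v-z)=a(v)-a(z)$, the pair $v-z,z+w$ is crossing. Hence $v+w\in V$, and \eqref{addcross} yields
\begin{equation*}
a(v+w)-a(v)=a(z+w)-a(z).
\end{equation*}
By the observation, the left side is a multiple of $a(v)$ and the right side is a multiple of $a(z)$. So both vanish.\\[1ex]
{\bf Step 3.} {\em Additivity.} Steps 1 and 2 show that $a(v+z)=a(v)+a(z)$ whenever $a(z)\notin\R a(v)$. Let $v,w\in\R^p$ be arbitrary. Since the range of $a$ contains a plane, we can choose $z$ with $a(z)$ outside the three sets $\R a(v+w)$, $\R a(w)$, and $\R a(v)-a(w)$. Then $a(w+z)=a(w)+a(z)\notin\R a(v)$, and
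\begin{equation*}
a(v+w)+a(z)=a(v+w+z)=a(v)+a(w+z)=a(v)+a(w)+a(z).
\end{equation*}
Therefore, $a$ is linear, and its rank is at least two. $\h$

\medskip
It remains to construct $K$. The argument below, which obtains one convex set of higher dimension from a family of support functions, is close in spirit to the description of projection covariant operations by Gardner, Hug, and Weil~\cite{ghw}.

\begin{Proposition}\label{rep} Suppose that $V_0$ contains a crossing pair. Then there is a shadow mapping $S_{A,K}$ with $\rank A\geq2$ such that $\cco F(x)=S_{A,K}(x)$ for all $x\in\R^n$.
\end{Proposition}
{\bf Proof.} Write the mapping of Lemma~\ref{linear} as $a(v)=A^Tv$. Then $V$ is open and dense in $\R^p$. By \eqref{ridge}, there is a positively homogeneous real function $\ph$ on the open cone $D=\R\times V$ such that
\begin{equation*}
h(x,v)=\ph(\la a(v),x\ra,v)\ \mbox{ for all }x\in\R^n,\ v\in V.
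\end{equation*}
We claim that
\begin{equation}\label{subadd}
\ph(t+t',v+v')\leq\ph(t,v)+\ph(t',v')\ \mbox{ whenever }v,v',v+v'\in V.
\end{equation}
If $v,v'$ is a crossing pair, choose $x$ with $\la a(v),x\ra=t$ and $\la a(v'),x\ra=t'$, and apply \eqref{ineq}. Otherwise, take $z\in V$ crossing $v$, and hence also $v'$. Since $a(v)+a(v')\neq0$, the pair $v+\epsilon z,v'-\epsilon z$ is crossing for every $\epsilon>0$. Thus
\begin{equation*}
\ph(t+t',v+v')\leq\ph(t,v+\epsilon z)+\ph(t',v'-\epsilon z).
\end{equation*}
Choosing $x$ with $\la a(v),x\ra=t$ and $\la a(z),x\ra=0$, we see that $\ph(t,v+\epsilon z)=h(x,v+\epsilon z)\to\ph(t,v)$ as $\epsilon\downarrow0$. The last term is treated in the same way, and \eqref{subadd} follows.

Fix $\zeta_0\in D$. By \eqref{subadd}, the function $\ph$ is convex on a ball around $\zeta_0$, and its restriction to this ball has a subgradient $\xi=(\lambda,b)$ at $\zeta_0$. For any $\zeta\in D$ and small $\theta>0$, \eqref{subadd} gives
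\begin{equation*}
\ph(\zeta_0)+\theta\la\xi,\zeta-\zeta_0\ra\leq\ph\big((1-\theta)\zeta_0+\theta\zeta\big)\leq(1-\theta)\ph(\zeta_0)+\theta\ph(\zeta).
\end{equation*}
So $\la\xi,\zeta-\zeta_0\ra\leq\ph(\zeta)-\ph(\zeta_0)$ on all of $D$. Taking $\zeta=2\zeta_0$ and $\zeta=\zeta_0/2$ yields $\la\xi,\zeta_0\ra=\ph(\zeta_0)$, and then $\la\xi,\cdot\ra\leq\ph$ on $D$. This means that $\la v,\lambda Ax+b\ra\leq h(x,v)$ for all $x$ and all $v\in V$, and hence for all $v\in\R^p$ by continuity. Therefore, $\xi$ belongs to
\begin{equation*}
K=\big\{(\lambda,b)\in\R\times\R^p\;\big|\;\lambda Ax+b\in\cco F(x)\mbox{ for all }x\in\R^n\big\}.
\end{equation*}

The set $K$ is closed and convex. It is bounded, as we see by using $x=0$ and one $x$ with $Ax\neq0$. If $(\lambda,b)\in K$ and $v\in V$, then
\begin{equation*}
-k\lambda\|a(v)\|^2+\la v,b\ra\leq h(-ka(v),v)\to-\infty\ \mbox{ as }k\to\infty,
\end{equation*}
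so $\lambda>0$. Finally, $S_{A,K}(x)\subset\cco F(x)$, and the choice $\zeta_0=(\la a(v),x\ra,v)$ shows that the support functions of these two compact convex sets agree at every $v\in V$. Since $V$ is dense, the sets are equal. $\h$

\section{Characterizations of Mappings That Preserve Near Convexity}

This section contains the main results. We treat nondegenerate mappings first, then degenerate ones, and finally mappings for which only direct images are known to be nearly convex.

\begin{Theorem}\label{main} Let $F\colon\R^n\tto\R^p$ be a set-valued mapping with $\dom F=\R^n$.
\begin{enumerate}
\item $F$ is nondegenerate and has the half-space property if and only if there is a shadow mapping $S_{A,K}$ with $\rank A\geq2$ such that $\cco F(x)=S_{A,K}(x)$ for all $x\in\R^n$.
\item $F$ is nondegenerate and preserves near convexity if and only if there is a shadow mapping $S_{A,K}$ with $\rank A\geq2$ such that $F(x)\approx S_{A,K}(x)$ for all $x\in\R^n$.
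\end{enumerate}
\end{Theorem}
{\bf Proof.} An open half-space meets $F(x)$ if and only if it meets $\cco F(x)$. So both ``if'' parts follow from Propositions~\ref{suff} and~\ref{which}(b).

Suppose that $F$ has the half-space property and that no line meets the three compact sets $C_i=\cco F(x_i)$. For $i\neq j$, consider the convex set
\begin{equation*}
O_{ij}=\big\{v\in\R^p\;\big|\;g(x_i,v)>h(x_j,v)\big\}=-O_{ji}\subset V_0.
\end{equation*}
Let $\{i,j,k\}=\{1,2,3\}$. Every point of $\co(C_j\cup C_k)$ lies on a line meeting $C_j$ and $C_k$, so this compact convex set is disjoint from $C_i$. Strict separation gives $v_i\in O_{ij}\cap O_{ik}$. Then
\begin{equation*}
[v_1,-v_2]\subset O_{12},\quad[-v_2,v_3]\subset O_{32},\quad[v_3,-v_1]\subset O_{31}.
\end{equation*}
These segments form a path in $V_0$ from $v_1$ to $-v_1$. By Lemma~\ref{half}(c), the mapping $u$ passes continuously from $u(v_1)$ to $-u(v_1)$ along this path, so it takes a value different from both. Hence $V_0$ contains a crossing pair, and Proposition~\ref{rep} proves (a).

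If $F$ is nondegenerate and preserves near convexity, then (a) applies by Proposition~\ref{easy}. Moreover, each $F(x)$ is nearly convex, so $F(x)\approx\cco F(x)$. This proves (b). $\h$

\begin{Remark}{\rm Under the conditions of Theorem~\ref{main}(a), the mapping $x\mapsto\cco F(x)$ is Lipschitz continuous in the Hausdorff metric and has an affine selection through every point of its graph. If the values of $F$ are also nearly convex, then $F$ preserves near convexity. Thus a condition on inverse images of half-spaces controls the direct images of all nearly convex sets.}
\end{Remark}

The following consequence should be compared with the results of \cite{Pales} and \cite{DS} recalled in the Introduction. Those results hold in arbitrary linear spaces. In finite dimensions, we need neither the condition on open segments nor the convexity of the graph.

\begin{Corollary} Suppose that $F$ has the half-space property and that $F(x_i)=\{y_i\}$ for $i=1,2,3$, where $y_1,y_2,y_3$ are not collinear. Then $F$ is single-valued and affine.
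\end{Corollary}
{\bf Proof.} Apply Theorem~\ref{main}(a). Every $(\lambda,b)\in K$ satisfies $\lambda A(x_1-x_2)=y_1-y_2\neq0$ and $b=y_1-\lambda Ax_1$. So $K$ is a singleton. $\h$

\medskip
For mappings with bounded values, the next theorem complements Theorem~\ref{main}. Its second assertion is of Helly type: if every three of the sets $\cco F(x)$ are met by a line, then so are all of them.

\begin{Theorem}\label{degenerate} Let $F\colon\R^n\tto\R^p$ be a degenerate mapping with bounded values and the half-space property. Then the following assertions hold:
\begin{enumerate}
\item There are a unit vector $\ou\in\R^n$ and a countable set $T\subset\R$ such that, for every $t\notin T$, the sets $\cco F(x)$ with $\la\ou,x\ra=t$ have a common point.
\item There is a line that meets $\cco F(x)$ for every $x\in\R^n$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} By Propositions~\ref{rep} and~\ref{which}(b), the set $V=V_0$ contains no crossing pair. So there is a unit vector $\ou$ with $u(v)=\pm\ou$ for all $v\in V$. Write $C(x)=\cco F(x)$ and $P_t=\{x\mid\la\ou,x\ra=t\}$. Let $T$ consist of the finite infima and suprema of $\la\ou,\cdot\ra$ over the sets $L(v,s)$ with $v\in\Q^p$ and $s\in\Q$.

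(a) Suppose that $t\notin T$ and $\bigcap_{x\in P_t}C(x)=\emptyset$. Each $C(x)$ is the intersection of the closed half-spaces with rational data that contain it, and finitely many of these have a bounded intersection. By compactness, there are finitely many points $x_i\in P_t$ and half-spaces $\Pi_i=\{y\mid\la v_i,y\ra\leq s_i\}\supset C(x_i)$ with rational data such that $\bigcap_i\Pi_i=\emptyset$.

Put $L_i=L(v_i,s_i)$. Since $x_i\notin L_i$, by \eqref{support} there is $w_i\neq0$ with $\la w_i,x-x_i\ra\geq0$ on $L_i$. If $L_i$ meets $P_t$, then $w_i$ is not parallel to $\ou$, because $t\notin T$. So we can choose $d$ orthogonal to $\ou$ with $\la w_i,d\ra\neq0$ for all such $i$. For large $k$, every $L_i$ misses at least one of the two points $x^\pm=x_1\pm kd\in P_t$. Thus every $\Pi_i$ contains $C(x^+)$ or $C(x^-)$, and these two sets are disjoint.

Choose rational $v,s$ with $h(x^-,v)<s<g(x^+,v)$. Then $\alpha(v)<s<\beta(v)$, $x^+\in L(v,s)$, and $x^-\notin L(v,s)$. Since $u(v)=\pm\ou$, it follows from \eqref{sandwich} that $P_t$ is the boundary of the half-space $\overline{L(v,s)}$. Hence $t\in T$, a contradiction.

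(b) Choose $t_k\to\infty$ with $\pm t_k\notin T$, and let $y_k^\pm$ be the common points given by (a) for $\pm t_k$. We claim that $C(x)$ meets $[y_k^-,y_k^+]$ whenever $|\la\ou,x\ra|<t_k$. Otherwise, there are $v,s$ with $h(x,v)<s<\la v,y_k^\pm\ra$. Then $L(v,s)$ contains $P_{t_k}$ and $P_{-t_k}$, so it contains $x$ by \eqref{intcl}, a contradiction.

Let $\Lambda_k$ be a line containing $[y_k^-,y_k^+]$. For large $k$, we can write $\Lambda_k=z_k+\R e_k$ with $z_k\in C(0)$ and $\|e_k\|=1$. Along a subsequence, $z_k\to z$ and $e_k\to e$. Each compact set $C(x)$ meets $\Lambda_k$ for all large $k$, and hence it meets $z+\R e$. $\h$

\medskip
The examples below show that the assumptions of Theorem~\ref{main} are needed.

\begin{Example}{\rm {\bf (a)} Let $n\geq2$ and $F(x)=\{x\}\times[\|x\|^2,\infty)$. This mapping has a convex graph and domain $\R^n$, and three of its values are not met by one line. Its values are unbounded, so it is not a shadow mapping.\\[1ex]
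{\bf (b)} Let $n\geq2$, and let $F(x)=\{x\}\times[\|x\|^2,1]$ for $\|x\|\leq1$ and $F(x)=\emptyset$ otherwise. Then $F$ is nondegenerate and has a convex graph. It is not a restriction of a shadow mapping, because the function \eqref{psi} is convex in $x$, while here $h(x,(0,-1))=-\|x\|^2$.\\[1ex]
{\bf (c)} Let $G\colon\R^n\tto\R^q$ be any mapping with a convex graph and bounded values, and put
\begin{equation*}
F(x)=\co\big((G(x)\times\{1\})\cup\{0\}\big)\subset\R^{q+1}.
\end{equation*}
For an open half-space $\Theta$, the set $F^{-1}(\Theta)$ is either $\R^n$ or the inverse image of a convex set under $G$. So $F$ has the half-space property, and it is degenerate. Since $F$ determines $G$, the class in Theorem~\ref{degenerate} contains a copy of every convex-graph mapping with bounded values.}
\end{Example}

We now turn to direct images. In the following form of the fundamental theorem of affine geometry, a bijection is replaced by a mapping whose values and inverse values are nonempty and bounded.

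\begin{Theorem}\label{direct} Let $p\geq2$, and let $F\colon\R^n\tto\R^p$ have a closed graph. Suppose that $F(x)$ and $F^{-1}(y)$ are nonempty and bounded for all $x\in\R^n$ and $y\in\R^p$. Then the following properties are equivalent:
\begin{enumerate}
\item $F(\Omega)$ is nearly convex for every convex set $\Omega\subset\R^n$.
\item Direct and inverse images of convex sets under $F$ are convex.
\item $n=p$ and $F$ is a shadow mapping $S_{A,K}$ with $A$ invertible.
\end{enumerate}
\end{Theorem}
{\bf Proof.} By Proposition~\ref{suff}, (c) implies (b), and (b) clearly implies (a). Assume (a). Then $G=F^{-1}$ has compact values and the half-space property.\\[1ex]
{\bf Step 1.} {\em $F$ maps bounded sets to bounded sets.} Otherwise, there are $x_k\to x$ and $y_k\in F(x_k)$ with $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to w$. Fix $y\in F(x)$. For $\epsilon>0$, the set $F(\B(x;\epsilon))$ is closed and nearly convex, and hence convex. It contains $y$ and all but finitely many $y_k$, so it contains the ray $y+[0,\infty)w$. Since the graph is closed, $F(x)=\bigcap_{\epsilon>0}F(\B(x;\epsilon))$ contains this ray, a contradiction.\\[1ex]
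{\bf Step 2.} {\em $G$ is nondegenerate.} Suppose not, and take $\ou\in\R^p$ and $T$ from Theorem~\ref{degenerate}(a) applied to $G$. As $p\geq2$, there is $w\neq0$ orthogonal to $\ou$. Fix $y$ with $\la\ou,y\ra\notin T$. Then some point $\ox$ lies in $\co G(y+kw)$ for all integers $k$. By the Carath\'eodory theorem, $\ox\in\co\{x_{k,0},\ldots,x_{k,n}\}$ with $x_{k,i}\in G(y+kw)$. Step~1 shows that $\|x_{k,i}\|\to\infty$ as $k\to\infty$. Along a subsequence, the vectors $(x_{k,i}-\ox)/\|x_{k,i}-\ox\|$ converge to unit vectors $d_i$ with $0\in\co\{d_0,\ldots,d_n\}$.

If $v\in\R^n$ is orthogonal to none of the $d_i$, then $\la v,d_i\ra>0$ for some $i$. So for every $s\in\R$ the nearly convex set
\begin{equation*}
Y(v,s)=F\big(\{x\mid\la v,x\ra>s\}\big)
\end{equation*}
contains $y+kw$ for some $k>0$. The same argument applies as $k\to-\infty$. Hence, for $v$ outside finitely many hyperplanes, $y\in\overline{Y(v,s)}$ for all $s$. Apply this to $p+1$ affinely independent points $y$ with $\la\ou,y\ra\notin T$, and choose one $v$ that works for all of them. By \eqref{intcl}, their barycenter $\oy$ belongs to $Y(v,s)$ for all $s$. Then $F^{-1}(\oy)$ is unbounded, a contradiction.\\[1ex]
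{\bf Step 3.} {\em Construction of $A$ and $K$.} By Theorem~\ref{main}(a), there is a shadow mapping $S_{B,K'}\colon\R^p\tto\R^n$ with $\co G(y)=S_{B,K'}(y)$ for all $y$. The matrix $B$ is surjective because $\R^n=\rge G\subset B(\R^p)+\co G(0)$. If $By=0$, then $G(y)\subset\co G(0)$. So the kernel of $B$ lies in $F(\co G(0))$, which is bounded by Step~1. Thus $n=p$ and $B$ is invertible. Put
\begin{equation*}
A=B^{-1},\quad K=\big\{(1/\mu,-Ac/\mu)\;\big|\;(\mu,c)\in K'\big\},\quad S=S_{A,K}.
\end{equation*}
The set $K$ is compact and convex, being a linear-fractional image of $K'$. Since $x=\mu By+c$ is equivalent to $y=Ax/\mu-Ac/\mu$, we have $S^{-1}(y)=\co F^{-1}(y)$ for all $y$. In particular, $F(x)\subset S(x)$ for all $x$.\\[1ex]
{\bf Step 4.} {\em $F=S$.} Let $y$ be an exposed point of $S(x)$, that is, the unique maximizer of some function $\la v,\cdot\ra$ on $S(x)$. Since $x\in\co F^{-1}(y)$, there is $x'\in F^{-1}(y)$ with $\la v,Ax'\ra\leq\la v,Ax\ra$. Write $y=\lambda Ax'+b$ with $(\lambda,b)\in K$. The point $\lambda Ax+b\in S(x)$ satisfies $\la v,\lambda Ax+b\ra\geq\la v,y\ra$, so it equals $y$. Hence $x'=x$ and $y\in F(x)$. The set $F(x)$ is closed and nearly convex, and hence convex. A compact convex set is the closed convex hull of its exposed points \cite[Theorem~18.7]{r}, so $F(x)=S(x)$. $\h$

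\medskip
Without the boundedness of the inverse values, direct images do not suffice.

\begin{Example}{\rm For $n\geq2$, define $F\colon\R^n\tto\R^n$ by $F(x)=\{x\}$ if $\|x\|<1$ and $F(x)=\B(0;\|x\|)$ if $\|x\|\geq1$. This mapping is nondegenerate, has a closed graph and compact convex values, and satisfies $\rge F=\R^n$. The image of a convex set is either the set itself or a union of concentric balls, so it is convex. However, $F$ is discontinuous and is therefore not a shadow mapping.}
\end{Example}

\section{Linear Perturbations and Normal Cones}

In this section, we examine two further rules from \cite{nty} for the mappings of Theorem~\ref{main}(b). The sum rule fails for them in a strong sense, while the normal cone to an inverse image can still be computed exactly.

It is classical that a real function is convex if all its linear perturbations are quasiconvex; see \cite{KL} and the references therein. In our setting, a single perturbation decides whether a mapping is nearly convex.

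\begin{Theorem} Let $F\colon\R^n\tto\R^p$ be a nondegenerate mapping with $\dom F=\R^n$ that preserves near convexity, and let $A$ be as in Theorem~{\rm\ref{main}(b)}. Let $B\in\R^{p\times n}$ be any matrix that is not a scalar multiple of $A$. Then $F$ is nearly convex if and only if the mapping $x\mapsto F(x)+Bx$ preserves near convexity.
\end{Theorem}
{\bf Proof.} The graph of $F+B$ is the image of $\gph F$ under a linear isomorphism. So the ``only if'' part follows from \cite[Corollary~4.8]{nty}.

For the converse, we first find $v$ with $A^Tv$ and $B^Tv$ linearly independent. If there is none, then $B^Tv=c(v)A^Tv$ whenever $A^Tv\neq0$. When $A^Tv$ and $A^Tw$ are linearly independent, this gives $c(v)=c(v+w)=c(w)$. Since $\rank A\geq2$, the function $c$ is constant, and $B$ is a multiple of $A$, a contradiction.

For this $v$, by \eqref{psi} and Proposition~\ref{easy} applied to $F+B$, the open set
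\begin{equation*}
\big\{x\in\R^n\;\big|\;\psi_v(\la A^Tv,x\ra)+\la B^Tv,x\ra>0\big\}
\end{equation*}
is nearly convex, and hence convex. So its linear image $\{(t,s)\in\R^2\mid s>-\psi_v(t)\}$ is convex, and $\psi_v$ is concave. As in the proof of Proposition~\ref{which}(a), it follows that $\lambda$ is constant on $K$ and that $F$ is nearly convex. $\h$

\medskip
For a nearly convex set $\Omega$ and $\ox\in\Omega$, let $N(\ox;\Omega)=\{v\mid\la v,x-\ox\ra\leq0\mbox{ for all }x\in\Omega\}$. The last result is the counterpart of the formula for normals to inverse images in \cite[Corollary~5.8]{nty}. Here the graph of $F$ need not be nearly convex.

\begin{Proposition} Let $F$ satisfy \eqref{neareq}, and let $\Theta\subset\R^p$ be nearly convex with $\ri\Theta\cap\ri(\rge F)\neq\emptyset$. Then, whenever $\oy\in F(\ox)\cap\Theta$, we have
\begin{equation*}
N\big(\ox;F^{-1}(\Theta)\big)=A^T\big[N(\oy;\Theta)\cap\big(-N(\oy;F(\ox))\big)\big].
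\end{equation*}
\end{Proposition}
{\bf Proof.} The convex set $M=\overline{\Theta}-S_{A,K}(\ox)$ contains the origin, and $\ri M=\ri\Theta-\ri S_{A,K}(\ox)$. Let $C$ be the set \eqref{setC}, which is nonempty and dense in $F^{-1}(\Theta)$. A point $x$ belongs to $C$ exactly when
\begin{equation*}
\lambda A(x-\ox)\in\ri\Theta-(\lambda A\ox+b)\ \mbox{ for some }(\lambda,b)\in\ri K.
\end{equation*}
By \eqref{riS}, the sets $C-\ox$ and $A^{-1}(\ri M)$ therefore generate the same cone. In particular, $A^{-1}(\ri M)$ is nonempty, and so it is dense in $A^{-1}(M)$. The chain rule \cite[Theorem~23.9]{r}, applied to the indicator function of $M$, now gives
\begin{equation*}
N\big(\ox;F^{-1}(\Theta)\big)=N\big(0;A^{-1}(M)\big)=A^TN(0;M).
\end{equation*}
Finally, $v\in N(0;M)$ means that $\la v,y\ra\leq\la v,\oy\ra\leq\la v,y'\ra$ for all $y\in\Theta$ and $y'\in F(\ox)$. This is the required formula. $\h$

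\end{document}
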